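# Minimal and optimal penalties for mean square estimation of the coefficients of diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion is observed at $n+1$ times with step $\Delta$, and its coefficients are estimated on the unit interval by penalized least squares. The drift penalty of Comte, Genon-Catalot and Rozenholc is an unspecified multiple of $\sup\sigma^2$. They left open whether the stationary mean of $\sigma^2$ could be used instead. We show that it cannot, and we determine the penalty exactly. For the usual spaces of dimension $D$, the minimal penalty is $(D/n\Delta)\int_0^1\sigma^2(x)\,dx$, and twice this value gives an oracle inequality with leading constant tending to one. For arbitrary collections of spaces, we give an explicit sufficient penalty and prove that it is sharp at every exponential level of complexity. All these penalties can be estimated from the data. The diffusion coefficient is treated in the same way.

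## 1. Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$

observed at times $k\Delta$, $1\le k\le n+1$, where $\Delta\to0$ and $n\Delta\to\infty$. To estimate $b$ or $\sigma^2$ on $A=[0,1)$, one minimizes a least squares contrast over spaces $S_m$ of dimension $D_m$ and selects $m$ by penalization. We ask how large the penalty has to be, and which penalty is best.

Adaptive estimation in this framework goes back to Hoffmann [13]. Comte, Genon-Catalot and Rozenholc [7] introduced the penalized estimators studied here. Their Theorem 1 concerns piecewise polynomial spaces of dimension $o(n\Delta/\ln^2n)$. It states that, if $\sigma\le\sigma_1$ on $\mathbb R$ and

$$\mathrm{pen}(m)\ge\kappa\sigma_1^2\frac{D_m}{n\Delta}\tag{2}$$

for a large enough numerical constant $\kappa$, then

$$\mathbb E\|\hat b_{\hat m}-b\mathbb 1_A\|_n^2\le C\inf_m\Big\{\inf_{t\in S_m}\|t-b\mathbb 1_A\|^2+\mathrm{pen}(m)\Big\}+C'\Big(\Delta+\frac1{n\Delta}\Big).\tag{3}$$

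The authors ask whether $\sigma_1^2$ is structural or could be replaced by $\mathbb E\sigma^2(X_0)$, and their simulations use an estimate of the latter.

The method has since been extended to several dimensions [20] and to non-compact supports [6, 10]. As far as we know, no lower bound on the penalty is available for diffusions. Sharp constants are known for other drift estimators: see Dalalyan [8] for continuous observations, and Galtchouk and Pergamenshchikov [12] for a procedure built on sequential kernel estimators. Minimal penalties were identified in Gaussian models by Birgé and Massart [4], together with the rule that the optimal penalty is twice the minimal one. Arlot and Massart [2] and Saumard [19] proved this rule for heteroscedastic regression with independent data; see the survey [1].

We obtain the following results for the estimator of [7].

* For the collections of [7], the critical constant is $\int_0^1\sigma^2(x)\,dx$. Above it, (3) holds. Below it, almost the largest dimension is selected. At twice this constant, the risk is asymptotically that of the best model (Theorem 1 and Corollary 1). No universal multiple of $\mathbb E\sigma^2(X_0)$ is admissible.
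* For arbitrary collections, a sufficient penalty is given by a Cramér transform (Theorem 2), and it cannot be lowered (Theorem 4). For very rich collections it is governed by $\sup_A\sigma^2$.

Thus the supremum in (2) is an artefact for regular collections, and is structural, once restricted to $A$, for very rich ones. The results also allow dimensions up to $o(n/\ln n)$ and unbounded $\sigma$. The remainder $\Delta$ in (3) becomes $o(\Delta)$ under the assumptions of [7], and $O(\Delta^2)$ for a twice differentiable drift. We do not treat the critical value itself, and the sample size from which the bounds apply is not explicit.

The main tool is a coupling of the regression noise with a Gaussian white noise, built by a separate time change in each small interval of the state space. Such constructions were used by Neumann and Kreiss [17] for autoregression and by Dalalyan and Reiß [9] for continuously observed diffusions. What we need, and prove, is that the coupling error is sub-Gaussian with small variance in every direction. Exact Gaussian constants then carry over to any collection of models.

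Section 2 gives the assumptions. Sections 3 and 4 treat the drift and the diffusion coefficient. Section 5 contains examples and the lower bounds for large collections. Proofs are in Section 6, except for one lemma proved in Section 7.

## 2. Framework and assumptions

### 2.1. Model assumptions

**Assumption 1.** The function $b$ is Borel, $\sigma$ is continuous and positive, and $|b(x)|+\sigma(x)\le b_0(1+|x|)$.

**Assumption 2.** The function $\sigma^{-2}(x)\exp(2\int_0^xb/\sigma^2)$ is proportional to a probability density $\pi$, whose distribution function $\Pi$ satisfies $\min(\Pi,1-\Pi)\le C_0\,\sigma\pi$. The variable $X_0$ has density $\pi$.

**Assumption 3.** $\Delta\to0$ and $n\Delta/\ln n\to\infty$. If $\sigma$ is unbounded, then also $\Delta\ln n\to0$.

These assumptions hold throughout. They follow from those of [7, Theorem 1], under which $\sigma$ is bounded above and below and $\ln(\sigma^2\pi)$ decreases with slope bounded away from zero outside a compact set. The tail condition in Assumption 2 is invariant under smooth increasing changes of variable. Hence it also covers the models simulated in [7, Section 5] that fall outside the theory of that paper.

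Equation (1) has a weak solution, unique in law, on a space with filtration $(\mathcal F_t)$. Its semigroup $P_t=e^{t\mathcal L}$ is self-adjoint on $\mathbb L^2(\pi)$. Functions $u$ in the domain of its Dirichlet form are locally absolutely continuous, with $\mathcal E(u)=\frac12\int\sigma^2u'^2\,d\pi$; see [11].

We write $\mu_n=n^{-1}\sum_{k=1}^n\delta_{X_{k\Delta}}$. The norms of $\mathbb L^2(\mu_n)$, $\mathbb L^2(\pi)$ and $\mathbb L^2(A,dx)$ are $\|\cdot\|_n$, $\|\cdot\|_\pi$ and $\|\cdot\|$. The last two are equivalent for $A$-supported functions.

### 2.2. Spaces of approximation

Let $\mathcal S_n$ be a space of bounded Borel $A$-supported functions, of finite dimension $N_n$. The collection $(S_m)_{m\in\mathcal M_n}$ is any finite family of nonzero subspaces of $\mathcal S_n$. We impose one condition.

$(\mathcal H)$ There are integers $J=J_n\to\infty$ with $J=o(n/\ln n)$, and numbers $\eta_n\to0$, such that the intervals $I_j=[(j-1)/J,j/J)$ satisfy

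$$\frac1J\sum_{j=1}^J(\mathrm{osc}_{I_j}t)^2\le\eta_n^2\|t\|^2,\qquad t\in\mathcal S_n.$$

The three standard collections are dyadic piecewise polynomials of degree at most $r_{\max}$ [DP], trigonometric polynomials [T], and multiresolution spaces of $C^1$ wavelets on the interval [W] (see [5]). They satisfy Bernstein's inequality $\|t'\|\le CN_n\|t\|$, with the derivative taken piecewise for [DP]. Taking $J$ dyadic with $N_n=o(J)$ shows that $(\mathcal H)$ holds for all three when $N_n=o(n/\ln n)$. For [T], the condition in [7] is $N_n=o((n\Delta)^{1/2}/\ln n)$.

We call a collection *small* if $\sup_n\sum_me^{-aD_m}<\infty$ for every $a>0$. The three standard collections are small.

### 2.3. Variance terms

Let $v$ be continuous and positive on $[0,1]$, and put $\bar v=\int_0^1v(x)\,dx$ and $v^*=\sup_Av$. Given an $\mathbb L^2(\pi)$-orthonormal basis $(\varphi_i)$ of $S_m$, define

$$V_m=\Big(\int\varphi_i\varphi_jv\,d\pi\Big)_{i,j},\qquad d_m=\operatorname{tr}V_m,\qquad\psi_m(\lambda)=-\tfrac12\ln\det(I-2\lambda V_m),$$

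$$q_m(x)=\inf_{0<\lambda<1/(2v^*)}\frac{x+\psi_m(\lambda)}\lambda,\qquad x\ge0.$$

The eigenvalues of $V_m$ lie between $\inf_Av$ and $v^*$. The function $q_m$ is concave. From $y\le-\frac12\ln(1-2y)\le y+y^2/(1-2y)$ we get

$$d_m+2v^*x\le q_m(x)\le d_m+2(v^*d_mx)^{1/2}+2v^*x.\tag{4}$$

## 3. Drift estimation

### 3.1. Drift estimators

In this section $v=\sigma^2$ and $\tau=1/(n\Delta)$. As in [7], set

$$Y_{k\Delta}=\frac{X_{(k+1)\Delta}-X_{k\Delta}}\Delta,\qquad\gamma_n(t)=\frac1n\sum_{k=1}^n[Y_{k\Delta}-t(X_{k\Delta})]^2.$$

Let $\hat b_m$ minimize $\gamma_n$ on $S_m$, and let $\hat m$ minimize $\gamma_n(\hat b_m)+\mathrm{pen}(m)$, where $\mathrm{pen}\ge0$. Put $b_A=b\mathbb 1_A$, and let $b_m$ be its $\mathbb L^2(\pi)$-projection on $S_m$.

The discretization error is

$$\varrho_n=\|b_\Delta-b_A\|^2,\qquad b_\Delta(x)=\mathbb 1_A(x)\,\mathbb E(Y_{k\Delta}\mid X_{k\Delta}=x)=\frac{\mathbb 1_A(x)}\Delta\int_0^\Delta P_sb(x)\,ds.$$

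If $b\in C^1$ with $b'$ of polynomial growth, as in [7], Taylor's formula gives $\varrho_n=o(\Delta)$. If $b\in C^2$ with $b''$ of polynomial growth, Itô's formula gives $\varrho_n=O(\Delta^2)$.

In the statements below, $C$ may depend on $b$, $\sigma$, $K$, $\varepsilon$ and the constants in the hypotheses, but not on $n$ or $\Delta$.

### 3.2. Adaptive drift estimator: small collections

We consider penalties equivalent to $K\tau d_m$. By this we mean that for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$|\mathrm{pen}(m)-K\tau d_m|\le\tau(\varepsilon D_m+C_\varepsilon)\quad\text{for all }n,m.\tag{5}$$

**Theorem 1.** *Consider a small collection satisfying $(\mathcal H)$ and a penalty satisfying (5). Let*

$$\mathcal R_n=\min_m\{\|b_A-b_m\|_\pi^2+\tau d_m\}.$$

(i) *If $K>1$, then for every $\varepsilon>0$ and $n$ large enough,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\le\Big(\max\Big\{K-1,\frac1{K-1}\Big\}+\varepsilon\Big)\mathcal R_n+C(\varrho_n+\tau).$$

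(ii) *For every $\varepsilon>0$ and $n$ large enough,*

$$\mathbb E\min_m\|\hat b_m-b_A\|_n^2\ge(1-\varepsilon)\mathcal R_n-C(\varrho_n+\tau).$$

(iii) *Let $K<1$. Suppose that $\mathcal S_n$ belongs to the collection, that $N_n\to\infty$, and that $\inf_{t\in\mathcal S_n}\|b_A-t\|^2+\varrho_n=o(\tau N_n)$. Then, in probability,*

$$\frac{D_{\hat m}}{N_n}\to1\qquad\text{and}\qquad\frac{\|\hat b_{\hat m}-b_A\|_n^2}{\tau\max_md_m}\to1.$$

For $K=2$ the leading constant in (i) is $1+\varepsilon$. By (ii), no selection rule does better, up to the remainder term.

**Corollary 1.** *For* [DP], [T] *and* [W], *$d_m/D_m\to\bar v$ as $D_m\to\infty$. Hence, if $N_n=o(n/\ln n)$, Theorem 1 applies to $\mathrm{pen}(m)=K\bar v\tau D_m$, that is, to*

$$\mathrm{pen}(m)=K\,\frac{D_m}{n\Delta}\int_0^1\sigma^2(x)\,dx.$$

In particular, every $\kappa>1$ is admissible for the penalty $\kappa\sigma_1^2D_m/(n\Delta)$. The case of constant $\sigma$ shows that no $\kappa<1$ is.

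### 3.3. Adaptive drift estimator: arbitrary collections

**Theorem 2.** *Consider any collection satisfying $(\mathcal H)$, and weights $x_m\ge0$ with $\sup_n\sum_me^{-x_m}<\infty$. Suppose that, for some $K>1$ and $c_0\ge0$,*

$$\mathrm{pen}(m)\ge\tau\{Kq_m(x_m)-c_0\}\quad\text{for all }m.$$

*Then, for every $\varepsilon>0$ and $n$ large enough,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_n^2\le\Big(\frac K{K-1}+\varepsilon\Big)\min_m\{\|b_A-b_m\|_\pi^2+\mathrm{pen}(m)\}+C(\varrho_n+\tau).$$

Taking $x_m=D_m$ and using (4), we recover Theorem 1 of [7]. Theorem 2 also covers piecewise polynomials on irregular partitions with knots on a regular grid, and spaces spanned by arbitrary subsets of a basis.

### 3.4. Data-driven penalties

Let $U_{k\Delta}=(X_{(k+1)\Delta}-X_{k\Delta})^2/\Delta$. On $I_j$, let $\tilde\sigma^2$ be the average of those $U_{k\Delta}$ for which $X_{k\Delta}\in I_j$, and put $\hat v=\tilde\sigma^2$. Define $\hat d_m$ and $\hat q_m$ as in Section 2.3, with $(\hat v,\mu_n)$ in place of $(v,\pi)$. Quantities left undefined by a degenerate design are set to zero.

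**Proposition 1.** *Theorem 1 holds for $\mathrm{pen}(m)=K\tau\hat d_m$, and Corollary 1 holds for $\mathrm{pen}(m)=K\tau D_m\int_A\hat v(x)\,dx$. Theorem 2 holds for $\mathrm{pen}(m)=K\tau\hat q_m(x_m)$, with $K\tau q_m(x_m)$ in place of $\mathrm{pen}(m)$ in the risk bound.*

The optimal penalty therefore needs neither a bound on $\sigma$ nor calibration by simulation.

## 4. Adaptive estimation of the diffusion coefficient

Define $\hat\sigma_m^2$ and $\hat m$ as above, with $U_{k\Delta}$ replacing $Y_{k\Delta}$ in the contrast. Now take

$$v=2\sigma^4,\qquad\hat v=2\tilde\sigma^4,\qquad\tau=\frac1n,\qquad\varrho_n=\int_A\{\mathbb E(U_{k\Delta}\mid X_{k\Delta}=x)-\sigma^2(x)\}^2dx.$$

By Itô's formula, the conditional mean is $\Delta^{-1}\int_0^\Delta\mathbb E_x[\sigma^2(X_s)+2(X_s-x)b(X_s)]\,ds$. So $\varrho_n=O(\Delta^2)$ under the assumptions of [7, Theorem 2].

**Theorem 3.** *With these choices, Theorems 1 and 2, Corollary 1 and Proposition 1 hold for the estimation of $\sigma^2\mathbb 1_A$. For* [DP], [T] *and* [W], *the penalty $K\bar v\tau D_m$ is*

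$$\mathrm{pen}(m)=2K\,\frac{D_m}n\int_0^1\sigma^4(x)\,dx,$$

*with critical value $K=1$ and optimal value $K=2$.*

The larger range of dimensions matters here. The bound $N_n\le n\Delta/\ln^2n$ of [7] excludes the dimension $n^{1/(2\alpha+1)}$, which is optimal for smoothness $\alpha$, when $n\Delta$ grows slowly. The condition $N_n=o(n/\ln n)$ allows it for every $\alpha>0$.

## 5. Examples

We return to the drift, so that $v=\sigma^2$ and $\tau=1/(n\Delta)$.

### 5.1. The stationary mean is not admissible

Fix any $\kappa>0$ and consider the penalty $\kappa\,\mathbb E\sigma^2(X_0)D_m/(n\Delta)$. Let $b(x)=-\theta x$. Let $\sigma$ be smooth, with $0<\sigma\le1$, $\sigma=1$ outside $(-1/2,1/2)$, and $\kappa\sigma^2(0)<1/2$. All the assumptions of [7] hold.

Stationarity gives $2\theta\,\mathbb EX_0^2=\mathbb E\sigma^2(X_0)\le1$. Hence $\mathbb E\sigma^2(X_0)\to\sigma^2(0)$ as $\theta\to\infty$, and we can fix $\theta$ so that $\kappa\,\mathbb E\sigma^2(X_0)<1/2<\bar v$.

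Take [DP] with $r_{\max}\ge1$, $\Delta=n^{-1/2}$ and $N_n\asymp n\Delta/\ln^3n$, as permitted in [7]. The right-hand side of (3) is then $O(n^{-1/2})$. But by Corollary 1 and Theorem 1(iii), the loss is of order $1/\ln^3n$ with probability tending to one. So (3) fails.

### 5.2. The cost of a wrong constant

**Proposition 2.** *Consider* [T] *with $\mathrm{pen}(m)=K\bar v\tau D_m$ and $K>1$. Suppose that $\|b_A-b_m\|_\pi^2\sim cD_m^{-2\alpha}$ for some $c,\alpha>0$, that $(n\Delta)^{1/(2\alpha+1)}\ll N_n\ll n/\ln n$, and that $\varrho_n=o(\mathcal R_n)$. Then, in probability,*

$$\frac{\|\hat b_{\hat m}-b_A\|_n^2}{\mathcal R_n}\to\frac{r^{-2\alpha}+2\alpha r}{2\alpha+1},\qquad r=(K-1)^{-1/(2\alpha+1)}.$$

The limit equals one only for $K=2$, and it tends to infinity with $K$. Equality in (2) corresponds to $K=\kappa\sigma_1^2/\bar v$, which can be arbitrarily large.

### 5.3. Large collections

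The next two collections show that the factor $K>1$ in Theorem 2 cannot be replaced by any $K<1$. Both consist of step functions, so $(\mathcal H)$ holds with $\eta_n=0$.

*Interleaved histograms.* Fix $L>0$. Let $D=D_n\to\infty$, $B=\lceil e^{LD}\rceil$ and $J=BD=o(n/\ln n)$. For $1\le m\le B$, let $S_m$ be spanned by the $\mathbb 1_{I_j}$ with $j\equiv m\pmod B$. Add the model $S_0=\mathbb R\mathbb 1_A$. Define

$$\kappa(L)=\inf_{0<\lambda<1/(2v^*)}\frac1\lambda\Big\{L-\frac12\int_0^1\ln\big(1-2\lambda\sigma^2(x)\big)\,dx\Big\}.$$

*Haar subsets.* Let $N_n=J\to\infty$ be a power of two, with $N_n=o(n/\ln n)$. The models are spanned by the nonempty subsets of the first $N_n$ Haar functions.

**Theorem 4.** *Suppose that $b=0$ on $A$ and $\varrho_n=O(\tau)$.*

(i) *For interleaved histograms, let $\mathrm{pen}(m)=\kappa\tau D_m$. If $\kappa>\kappa(L)$, the risk is $O(\tau)$. If $\kappa<\kappa(L)$, there is $c>0$ such that the loss exceeds $c\tau D_n$ with probability tending to one.*

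(ii) *For Haar subsets, let $\mathrm{pen}(m)=\kappa\tau D_m\ln N_n$. If $\kappa>2\sup_A\sigma^2$, the risk is $O(\tau\ln N_n)$. If $\kappa<2\sup_A\sigma^2$, there is $c>0$ such that the loss exceeds $\tau N_n^c$ with probability tending to one.*

The argument giving (4) shows that $\kappa(L)\to\int_0^1\sigma^2(x)\,dx$ as $L\to0$, and that $\kappa(L)\sim2L\sup_A\sigma^2$ as $L\to\infty$. Thus $\kappa(L)$ describes the passage from the average of $\sigma^2$ to its supremum.

## 6. Proofs

### 6.1. Common notation

We treat both coefficients together, which proves Theorem 3 along with the results of Section 3. Let $(f,Y_k,\tau,v)$ be either

$$(b,\ Y_{k\Delta},\ 1/(n\Delta),\ \sigma^2)\qquad\text{or}\qquad(\sigma^2,\ U_{k\Delta},\ 1/n,\ 2\sigma^4),$$

and write $f_A$, $f_\Delta$, $f_m$, $\hat f_m$ accordingly. Constants $c,C$ do not depend on the small parameters $\varepsilon,\delta$ unless a subscript says so. Throughout, $n$ is large.

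Since $\hat f_m$ is an empirical projection, $\|\hat f_m\|_n^2\le n^{-1}\sum_kY_k^2\mathbb 1_A(X_{k\Delta})$. Linear growth gives $\mathbb E[Y_k^4\mathbb 1_A(X_{k\Delta})]\le C(n\tau)^2$. By the Cauchy–Schwarz inequality, any event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$ therefore satisfies

$$\mathbb E\big[\mathbb 1_{\Omega^c}\max_m\|\hat f_m-f_A\|_n^2\big]\le C\tau.\tag{6}$$

So it suffices to work on such an event.

If $\sigma$ is unbounded, we stop each increment that starts in $A$ when it leaves $(-1,2)$. This alters none of these increments outside an event of probability at most $Cne^{-c/\Delta}=o(n^{-2})$, which we remove from $\Omega$. By the Cauchy–Schwarz inequality, it changes $f_\Delta$ by $O(\Delta^{-1}e^{-c/\Delta})=o(1/n)$. We keep the same notation for the stopped quantities.

Define the normalized noise

$$\xi_k=\frac{Y_k-f_\Delta(X_{k\Delta})}{(n\tau)^{1/2}}\mathbb 1_A(X_{k\Delta}),\qquad\nu(t)=\frac1{\sqrt n}\sum_{k=1}^nt(X_{k\Delta})\xi_k.$$

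For $t\in\mathcal S_n$, let $t_j$ be the mean of $t$ on $I_j$, and let $\bar t=\sum_jt_j\mathbb 1_{I_j}$. Condition $(\mathcal H)$ gives

$$\|t-\bar t\|\le\eta_n\|t\|,\qquad\frac1J\sum_j\sup_{I_j}t^2\le C\|t\|^2.\tag{7}$$

### 6.2. Gaussian coupling

The following lemma is proved in Section 7.

**Lemma 1.** *If $g$ is Borel, supported in one interval $I_j$, and $|g|\le1$, then*

$$\ln\mathbb E\exp\{n(\mu_n-\pi)(g)\}\le Cn\Big(1+\frac1{J\Delta}\Big)\|g\|^2.$$

**Proposition 3.** *Fix $\delta\in(0,1)$. For $n$ large, on an enlarged probability space, there are an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$ and a centred Gaussian linear process $G$ on $\mathbb L^2(A)$ with $\mathbb EG(t)^2=\pi(vt^2)$, such that the following hold.*

(a) *On $\Omega$, $\sup_A|\hat v/v-1|\le\delta$, and $|\mu_n(gt^2)-\pi(gt^2)|\le\delta\pi(gt^2)$ for all $t\in\mathcal S_n$ and $g\in\{1,v\}$.*

(b) *For all $t\in\mathcal S_n$, $\ \mathbb E[\mathbb 1_\Omega\,e^{\nu(t)-G(t)}]\le e^{\delta\|t\|_\pi^2}$.*

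**Proof.** It is enough to obtain these bounds with $C\delta$ in place of $\delta$, for small $\delta$.

*Step 1: one increment.* Let $w_k=\Delta^{-1/2}(W_{(k+1)\Delta}-W_{k\Delta})$. Put $\zeta_k=w_k$ for the drift and $\zeta_k=(w_k^2-1)/\sqrt2$ for the diffusion coefficient. Then

$$\zeta_k=\int_{k\Delta}^{(k+1)\Delta}H_s\,dW_s,\qquad\text{with }H_s=\Delta^{-1/2}\ \text{ or }\ H_s=\sqrt2\,(W_s-W_{k\Delta})/\Delta.$$

The variable $\ell_k=\int_{k\Delta}^{(k+1)\Delta}H_s^2\,ds$ is independent of $\mathcal F_{k\Delta}$. Its law does not depend on $\Delta$, has mean one, and has an exponential moment. Set

$$\xi_k'=\xi_k-(v^{1/2}\mathbb 1_A)(X_{k\Delta})\,\zeta_k.$$

Write $\mathbb E_k$ for expectation given $\mathcal F_{k\Delta}$. The next bounds are uniform on $\{X_{k\Delta}\in A\}$. By Gronwall's lemma and the exponential martingale inequality, $\Delta^{-1/2}\sup_{s\le\Delta}|X_{k\Delta+s}-X_{k\Delta}|$ has conditionally sub-Gaussian tails. By the Burkholder–Davis–Gundy inequality and the continuity of $\sigma$, all conditional moments of

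$$\Delta^{-1/2}(X_{(k+1)\Delta}-X_{k\Delta})-\sigma(X_{k\Delta})w_k$$

tend to zero. Hence $\mathbb E_k\xi_k'=0$, $\mathbb E_ke^{2c|\xi_k'|}\le C$ and $\mathbb E_k\xi_k'^4=o(1)$. Since $e^y\le1+y+y^2e^{|y|}$, we obtain

$$\mathbb E_ke^{a\xi_k'}\le e^{o(1)a^2},\qquad|a|\le c.\tag{8}$$

*Step 2: the event $\Omega$.* We require that, for all $j$,

$$\Big|\frac1n\sum_k\mathbb 1_{I_j}(X_{k\Delta})\theta_k-\pi(g\mathbb 1_{I_j})\Big|\le\frac\delta J\tag{9}$$

for each of the four pairs

$$(\theta_k,g)=(1,1),\quad(v(X_{k\Delta})\ell_k,\ v),\quad(|\xi_k'|,\ 0),\quad(U_{k\Delta},\ \sigma^2).$$

For the first pair, apply Lemma 1 to small multiples of $\pm\mathbb 1_{I_j}$. Then (9) fails with probability at most $2\exp\{-c_\delta\min(n/J,n\Delta)\}$.

For the other pairs, $g$ is continuous and $\mathbb E_k\theta_k=g(X_{k\Delta})+o(1)$ on $\{X_{k\Delta}\in A\}$. So the first case, used with a smaller $\delta$, controls the sum of the conditional means. Moreover, $\theta_k$ has a bounded conditional exponential moment. Hence, for $|a|\le c$,

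$$\mathbb E\exp\Big\{\sum_k\mathbb 1_{I_j}(X_{k\Delta})\big[a(\theta_k-\mathbb E_k\theta_k)-Ca^2\big]\Big\}\le1.$$

The probability that $n\mu_n(I_j)\le Cn/J$ while the centred sum exceeds $\delta n/(2J)$ in modulus is thus at most $2e^{-c_\delta n/J}$.

As $\min(n/J,n\Delta)/\ln n\to\infty$, a union bound gives $\mathbb P(\Omega^c)\le n^{-2}$. On $\Omega$, condition $(\mathcal H)$ gives $\|t-\bar t\|_n\le C\eta_n\|t\|$. Part (a) now follows from (7), (9) and the uniform continuity of $\sigma$ on $A$.

*Step 3: construction of $G$.* Put $T=(n+1)\Delta$ and consider the continuous martingales

$$M_s(t)=\frac1{\sqrt n}\sum_{k=1}^n(tv^{1/2})(X_{k\Delta})\int_{k\Delta\wedge s}^{(k+1)\Delta\wedge s}H_u\,dW_u,\qquad s\le T.$$

The martingales $M^j=M(\mathbb 1_{I_j})$ are mutually orthogonal, because at any time at most one of their integrands is nonzero. Continue them after $T$ by independent Brownian motions.

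Let $\omega_j=\pi(v\mathbb 1_{I_j})$. By (9), $|\langle M^j\rangle_T-\omega_j|\le\delta'\omega_j$ on $\Omega$, where $\delta'=C\delta<1/2$. Let $T_j$ be the first time at which $\langle M^j\rangle$ reaches $(1-\delta')\omega_j$. Then $T_j\le T$ on $\Omega$.

Knight's theorem [18, Theorem V.1.9] states that orthogonal continuous local martingales with unbounded brackets, each time-changed by its own bracket, are independent Brownian motions. So the $M^j_{T_j}$ are independent, with laws $\mathcal N(0,(1-\delta')\omega_j)$. On a further enlargement we can choose a white noise $G$ with intensity $v\,d\pi$ such that

$$G(\mathbb 1_{I_j})=(1-\delta')^{-1/2}M^j_{T_j}\quad\text{for all }j.$$

*Step 4: the error.* Let $\nu'(t)=n^{-1/2}\sum_kt(X_{k\Delta})\xi_k'$. On $\Omega$,

$$\nu(t)-G(t)=M_T(t-\bar t)+\sum_jt_j\big(M^j_T-M^j_{T_j\wedge T}\big)+G\big(\sqrt{1-\delta'}\,\bar t-t\big)+\nu'(t).$$

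All four terms are linear in $t$. By Hölder's inequality, it suffices to prove $\mathbb E[\mathbb 1_\Omega e^{R(t)}]\le e^{C\delta\|t\|^2}$ for each of them, denoted by $R(t)$.

The first two are terminal values of continuous martingales. On $\Omega$, their brackets are at most $C\eta_n^2\|t\|^2$ and $2\delta'\sum_jt_j^2\omega_j$, so the exponential supermartingale gives the bound. The third is centred Gaussian with variance at most $C(\delta^2+\eta_n^2)\|t\|^2$.

For the fourth, let $s_j=\sup_{I_j}|t|$. Write $t=t^{(1)}+t^{(2)}$, where $t^{(1)}$ is the restriction of $t$ to the intervals with $s_j\le c\sqrt n$. By (8) and (a),

$$\mathbb E[\mathbb 1_\Omega e^{\nu'(t^{(1)})}]\le e^{o(1)\|t\|^2}.$$

By (9) and (7), on $\Omega$,

$$|\nu'(t^{(2)})|\le\sum_{j:\,s_j>c\sqrt n}s_j\frac{\delta\sqrt n}J\le\frac\delta{cJ}\sum_js_j^2\le C\delta\|t\|^2.$$

This proves (b). $\square$

### 6.3. Comparison with a Gaussian contrast

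Let $f_*$ be the $\mathbb L^2(\pi)$-projection of $f_A$ on $\mathcal S_n$. Put $h=f_A-f_*$ and $\beta_m=\|f_m-f_*\|_\pi$, so that $\|f_A-f_m\|_\pi^2=\|h\|_\pi^2+\beta_m^2$. Put also $S_m^+=S_m+\mathbb Rf_*$. For a linear form $R$, let $|R|_S$ be its norm on $(S,\|\cdot\|_\pi)$. Define

$$\Gamma(t)=\|t-f_*\|_\pi^2-2\sqrt\tau\,G(t-f_*).$$

Fix a small $\varepsilon>0$, and apply Proposition 3 with $\delta=\varepsilon^2/32$. The letter $Z$ denotes a nonnegative random variable, common to all $m$ and $t$, such that

$$\mathbb E[\mathbb 1_\Omega Z]\le C_\varepsilon(\tau+\varrho_n)+o(1)\|h\|^2.$$

It may change from line to line.

**Lemma 2.** *Let $x_m\ge0$ satisfy $\sup_n\sum_me^{-x_m}<\infty$. On $\Omega$, for all $m$ and all $t\in S_m$,*

$$|\gamma_n(t)-\gamma_n(f_*)-\Gamma(t)|\le\varepsilon\|t-f_*\|_\pi^2+\varepsilon\tau(D_m+x_m)+Z,\tag{10}$$

$$\big|\,\|t-f_A\|_n^2-\|h\|_n^2-\|t-f_*\|_\pi^2\big|\le\varepsilon\|t-f_*\|_\pi^2+Z.\tag{11}$$

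**Proof.** With $u=t-f_*$, the difference in (10) equals

$$(\|u\|_n^2-\|u\|_\pi^2)-2\sqrt\tau\,(\nu-G)(u)-2\langle u,h\rangle_n-2\langle u,f_\Delta-f_A\rangle_n.\tag{12}$$

The difference in (11) is the sum of the first and third of these terms. The first term is at most $\delta\|u\|_\pi^2$ in modulus.

For the second, we use Gaussian linearization as in [14]. Apply Proposition 3(b) to $g/(2\sqrt\delta)$ and integrate over a standard Gaussian vector $g$ of $S_m^+$. This gives

$$\mathbb E\big[\mathbb 1_\Omega\exp\{|\nu-G|^2_{S_m^+}/(8\delta)\}\big]\le2^{(D_m+1)/2}\le e^{D_m}.$$

A union bound then yields $\tau|\nu-G|^2_{S_m^+}\le8\delta\tau(D_m+x_m)+Z$ for all $m$.

For the third, let $\Theta=\sup\{|\langle u,h\rangle_n|:u\in\mathcal S_n,\ \|u\|_\pi=1\}$. Since $\pi(uh)=0$,

$$\langle u,h\rangle_n=\sum_ju_j(\mu_n-\pi)(h\mathbb 1_{I_j})+(\mu_n-\pi)\big((u-\bar u)h\big).$$

Hence, on $\Omega$,

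$$\Theta^2\le CJ\sum_j[(\mu_n-\pi)(h\mathbb 1_{I_j})]^2+C\eta_n^2(\|h\|_n^2+\|h\|_\pi^2).$$

Applying Lemma 1 to $ah\mathbb 1_{I_j}$ and letting $a\to0$ bounds the variances in this sum. We get

$$\mathbb E[\mathbb 1_\Omega\Theta^2]\le C\Big(\frac Jn+\frac1{n\Delta}+\eta_n^2\Big)\|h\|^2=o(1)\|h\|^2.$$

Thus $\Theta^2$ is a variable of type $Z$, and so is $\|f_\Delta-f_A\|_n^2$. Apply $2xy\le\varepsilon x^2/4+4y^2/\varepsilon$, with $x=\|u\|_\pi$, to the last three terms of (12). $\square$

Let $\chi_m=|G|_{S_m}$, and let $g_m\in S_m$ represent $G$ on $S_m$ for the inner product of $\mathbb L^2(\pi)$. Put $\tilde f_m=f_m+\sqrt\tau g_m$. For $t\in S_m$,

$$\Gamma(t)=\|t-\tilde f_m\|_\pi^2+\beta_m^2-\tau\chi_m^2-2\sqrt\tau\,G(f_m-f_*),\qquad\|\tilde f_m-f_*\|_\pi^2=\beta_m^2+\tau\chi_m^2.\tag{13}$$

The variable $\chi_m^2$ is a sum of independent $\chi^2(1)$ variables weighted by the eigenvalues of $V_m$.

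### 6.4. Proofs of Theorem 1 and Proposition 2

Use Lemma 2 with $x_m=D_m$, and put $r_m=\beta_m^2+\tau d_m$. By [15, Lemma 1] and the Gaussian tail bound, each of the inequalities

$$|\chi_m^2-d_m|\le2v^*\{(D_mx)^{1/2}+x\},\qquad G(f_m-f_*)^2\le2v^*\beta_m^2x$$

fails with probability at most $2e^{-x}$. Take $x=aD_m+y$, with $a$ small in terms of $\varepsilon$. Sum over $m$, using that the collection is small, and integrate in $y$. This gives, for all $m$,

$$\tau|\chi_m^2-d_m|+2\sqrt\tau\,|G(f_m-f_*)|\le\varepsilon r_m+Z.$$

Since $\gamma_n(\hat f_m)\le\gamma_n(\tilde f_m)$, (10) and (13) now give $\|\hat f_m-\tilde f_m\|_\pi^2\le C\varepsilon r_m+Z$. Insert this in (10), (11) and (13), and use (5). On $\Omega$, for all $m$,

$$\big|\gamma_n(\hat f_m)+\mathrm{pen}(m)-\gamma_n(f_*)-\beta_m^2-(K-1)\tau d_m\big|\le C\sqrt\varepsilon\,r_m+Z,\tag{14}$$

$$\big|\,\|\hat f_m-f_A\|_n^2-\|h\|_n^2-r_m\big|\le C\sqrt\varepsilon\,r_m+Z.\tag{15}$$

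(i) If $K>1$, then (14) and the definition of $\hat m$ give

$$\big(\min\{1,K-1\}-C\sqrt\varepsilon\big)r_{\hat m}\le\big(\max\{1,K-1\}+C\sqrt\varepsilon\big)\min_mr_m+Z.$$

Use (15), take expectations, and add (6). Since $\mathcal R_n=\|h\|_\pi^2+\min_mr_m$ and $\varepsilon$ is arbitrary, (i) follows.

(ii) By (7), $\|h\|_\infty^2\le CJ$, so $\mathbb E[\mathbb 1_\Omega\|h\|_n^2]\ge\|h\|_\pi^2-C\tau$. Minimize the lower bound in (15) over $m$ and integrate over $\Omega$.

(iii) Let $d_*$ be the value of $d_m$ for the model $\mathcal S_n$. Comparing $\hat m$ with this model in (14) gives

$$\beta_{\hat m}^2+(1-K)\tau(d_*-d_{\hat m})\le C\sqrt\varepsilon\,(\beta_{\hat m}^2+\tau d_*)+Z.$$

Completing an orthonormal basis of $S_m$ shows that $d_*-d_m\ge(N_n-D_m)\inf_Av$. By hypothesis, $Z$ and $\|h\|_n^2$ are $o_{\mathbb P}(\tau N_n)$. As $\varepsilon$ is arbitrary, $\beta_{\hat m}^2+\tau(d_*-d_{\hat m})=o_{\mathbb P}(\tau N_n)$. Together with (15), this proves both limits. $\square$

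Under the hypotheses of Proposition 2, $Z$ and $\|h\|_n^2$ are $o_{\mathbb P}(\mathcal R_n)$. By (14) and Corollary 1, $D_{\hat m}$ minimizes $cD^{-2\alpha}+(K-1)\bar v\tau D$ up to a factor $1+o_{\mathbb P}(1)$. Hence $D_{\hat m}/D^\circ\to r$ in probability, where $D^\circ$ minimizes $cD^{-2\alpha}+\bar v\tau D$. At $D^\circ$ the second term is $2\alpha$ times the first, so (15) gives the stated limit. $\square$

### 6.5. Proof of Theorem 2

Let $V_m^+$ be the analogue of $V_m$ for $S_m^+$. Its largest eigenvalue is at most $v^*$. By Cauchy interlacing, its other eigenvalues are dominated by those of $V_m$. So, for $0<\lambda<1/(2v^*)$,

$$\mathbb E\exp\Big\{\frac\lambda{1+\varepsilon}|G|^2_{S_m^+}\Big\}\le(1+1/\varepsilon)^{1/2}e^{\psi_m(\lambda)}.$$

Markov's inequality gives $\mathbb P\{|G|^2_{S_m^+}>(1+\varepsilon)q_m(x)\}\le C_\varepsilon e^{-x}$. By concavity and (4),

$$q_m(x_m+y)\le q_m(x_m)+q_m(y)-d_m\le(1+\varepsilon)q_m(x_m)+C_\varepsilon y.$$

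Summing over $m$ and integrating in $y$, we obtain

$$\tau|G|^2_{S_m^+}\le(1+3\varepsilon)\tau q_m(x_m)+Z\quad\text{for all }m.$$

Let $u=\hat f_{\hat m}-f_*$ and $0<\theta<1$. We have $2\sqrt\tau\,G(u)\le\theta\|u\|_\pi^2+\theta^{-1}\tau|G|^2_{S_{\hat m}^+}$, and $D_m+x_m\le Cq_m(x_m)$ by (4). Therefore (10) gives

$$\gamma_n(\hat f_{\hat m})-\gamma_n(f_*)\ge(1-\theta-\varepsilon)\|u\|_\pi^2-\frac{1+C_1\varepsilon}\theta\,\tau q_{\hat m}(x_{\hat m})-Z.$$

Choose $\theta=(1+C_1\varepsilon)/K$. The term containing $q_{\hat m}$ is then compensated by $\mathrm{pen}(\hat m)$, up to $c_0\tau$.

Now fix the deterministic $m$ that attains the minimum in the theorem. For this $m$, $2\sqrt\tau|G(f_m-f_*)|\le\varepsilon\beta_m^2+Z$, and so

$$\gamma_n(f_m)-\gamma_n(f_*)\le(1+2\varepsilon)\beta_m^2+C\varepsilon\,\mathrm{pen}(m)+Z.$$

From $\gamma_n(\hat f_{\hat m})+\mathrm{pen}(\hat m)\le\gamma_n(f_m)+\mathrm{pen}(m)$ we conclude that, on $\Omega$,

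$$(1-1/K-C\varepsilon)\|u\|_\pi^2\le(1+C\varepsilon)\{\beta_m^2+\mathrm{pen}(m)\}+Z.$$

The theorem follows from (11) and (6). $\square$

### 6.6. Proofs of Corollary 1 and Proposition 1

The corollary is a Szegő-type limit. Let $Q$ be the projection on $S_m$ in $\mathbb L^2(A,dx)$, with kernel $\Phi$. For a function $g$, let $\Psi_g=QgQ$, acting on $S_m$. Then $d_m=\operatorname{tr}(\Psi_\pi^{-1}\Psi_{\pi v})$ and $\Psi_{\pi v}=\Psi_\pi\Psi_v+Q\pi(I-Q)vQ$. The Cauchy–Schwarz inequality for Hilbert–Schmidt norms gives

$$\Big|d_m-\int v(x)\Phi(x,x)\,dx\Big|^2\le CD_m\|(I-Q)vQ\|_{HS}^2=\frac{CD_m}2\iint\{v(x)-v(y)\}^2\Phi(x,y)^2\,dx\,dy.$$

Note that $\iint\Phi^2=D_m$. For [DP] and [W], there is an orthonormal basis whose $i$th element is supported within $C/D_m$ of $i/D_m$. For [T], $\Phi(x,x)=D_m$ and $\Phi^2/D_m$ is a Fejér kernel in $x-y$. In each case, the continuity of $v$ shows that the double integral is $o(D_m)$ and that $\int v(x)\Phi(x,x)\,dx=D_m\bar v+o(D_m)$. Thus $K\bar v\tau D_m$ satisfies (5). $\square$

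For Proposition 1, combine Proposition 3(a) with the min–max principle. On $\Omega$, the ordered eigenvalues of the empirical matrix are within a factor $1\pm C\delta$ of those of $V_m$, for all $m$. The same holds for $\sup_A\hat v$ and $\int_A\hat v$, compared with $v^*$ and $\bar v$.

Both $d_m$ and $q_m(x)$ are nondecreasing and positively homogeneous functions of the eigenvalues and $v^*$. So, on $\Omega$, each random penalty is within a factor $1\pm C\delta$ of its deterministic version. The proofs above are pathwise on $\Omega$ and tolerate this factor, while (6) holds for any penalty. $\square$

### 6.7. Proof of Theorem 4

Here $f_*=h=0$ and $Z=O_{\mathbb P}(\tau)$. Since $\hat b_{\hat m}$ is an empirical projection, $\|\hat b_{\hat m}\|_n^2=\gamma_n(0)-\gamma_n(\hat b_{\hat m})$. This is at least $\gamma_n(0)-\gamma_n(\tilde f_m)-\mathrm{pen}(m)$ for every $m$. By (10) and (13), on $\Omega$ and for all $m$,

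$$\|\hat b_{\hat m}\|_n^2\ge(1-\varepsilon)\tau\chi_m^2-\mathrm{pen}(m)-\varepsilon\tau(D_m+x_m)-Z.\tag{16}$$

(i) Take $x_m=LD_m$, so that $\sum_me^{-x_m}\le3$. For $m\ge1$, the matrix $V_m$ is diagonal, with entries $v_i=v(i/D)+o(1)$ uniformly in $i$ and $m$. Monotonicity and homogeneity give $q_m(LD)/D\to\kappa(L)$, uniformly in $m\ge1$. The upper bound follows from Theorem 2, by comparison with $S_0$.

For the lower bound, write $\chi_m^2=\sum_iv_i\gamma_i^2$ with independent standard normal variables $\gamma_i$. We use a change of measure. As is usual for Gaussian quadratic forms [3], the largest eigenvalue needs separate treatment.

Under $\mathbb Q$, let the $\gamma_i$ be independent normal variables with variances $(1-2\lambda v_i)^{-1}$. They are centred, except that the one with the largest $v_i$ has mean $a$. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $\lambda\psi_m'(\lambda)-\psi_m(\lambda)+a^2/2$, and

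$$\mathbb E_{\mathbb Q}\chi_m^2=\psi_m'(\lambda)+a^2\max_iv_i.$$

Start from $\lambda=a=0$. Increase $\lambda$ up to at most $(1-\varepsilon)/(2v^*)$, and then increase $a$ if necessary, until the entropy equals $x=(1-\varepsilon)LD$. At that point

$$\psi_m'(\lambda)+\frac{a^2}{2\lambda}=\frac{x+\psi_m(\lambda)}\lambda\ge(1-\varepsilon)q_m(LD).$$

If $a>0$, then $\max_iv_i\ge(1-\varepsilon)v^*=(1-\varepsilon)^2/(2\lambda)$. So in all cases $\mathbb E_{\mathbb Q}\chi_m^2\ge(1-\varepsilon)^3q_m(LD)$.

Under $\mathbb Q$, the variances of the $\gamma_i$ are at most $1/\varepsilon$, and $a^2\le2LD$. Hence $\chi_m^2$ and $\ln(d\mathbb Q/d\mathbb P)$ have variances at most $C_\varepsilon D$. Chebyshev's inequality under $\mathbb Q$ gives

$$\mathbb P\{\chi_m^2\ge(1-\varepsilon)^4\kappa(L)D\}\ge\tfrac12e^{-(1-\varepsilon/2)LD}.$$

The $B\ge e^{LD}$ models have disjoint supports, so the $\chi_m^2$ are independent. With probability tending to one, at least one of them exceeds $(1-\varepsilon)^4\kappa(L)D$. For $\varepsilon$ small, (16) gives the claim.

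(ii) Take $x_m=D_m\ln N_n$, so that $\sum_me^{-x_m}\le e$. By (4), $q_m(x_m)=(2v^*+o(1))D_m\ln N_n$, uniformly in $m$. The upper bound follows from Theorem 2.

If $\kappa<2v^*$, choose $\kappa<\kappa'<2v'<2v^*$. At least $cN_n$ Haar functions $\varphi$ of the finest level are supported where $v\ge v'$. Normalize them in $\mathbb L^2(\pi)$. Their supports are disjoint, so they are orthonormal, and the $G(\varphi)$ are independent with variances at least $v'$.

Each satisfies $G(\varphi)^2\ge\kappa'\ln N_n$ with probability at least $N_n^{-\kappa'/(2v')-o(1)}$. So, for some $c'>0$, at least $N_n^{c'}$ of them do so, with probability tending to one. Let $S_m$ be their span. Then $\chi_m^2\ge\kappa'D_m\ln N_n$, and (16) with $\varepsilon$ small gives the claim. $\square$

## 7. Proof of Lemma 1

Let $u$ belong to the domain of $\mathcal E$, with $\pi(u^2)=1$. For $x\in A$, integrate $u^2(x)-u^2(y)$ against $\pi(dy)$. By Assumption 2,

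$$|u^2(x)-1|\le2\int|uu'|(z)\{\Pi(z)\mathbb 1_{z<x}+(1-\Pi(z))\mathbb 1_{z>x}\}\,dz\le C\int|uu'|\sigma\,d\pi\le C\mathcal E(u)^{1/2}.\tag{17}$$

We follow the tilted operator method for reversible chains [16]. Let $\mathcal K=e^{g/2}P_\Delta e^{g/2}$. Then

$$\mathbb E\,e^{n\mu_n(g)}=\langle e^{g/2},\mathcal K^{n-1}e^{g/2}\rangle_\pi\le\pi(e^g)\|\mathcal K\|^{n-1}.$$

The spectral theorem gives $0\le P_\Delta\le(I-\Delta\mathcal L)^{-1}$. Therefore

$$\|\mathcal K\|\le\|e^{g/2}(I-\Delta\mathcal L)^{-1/2}\|^2=\sup_{\pi(u^2)=1}\frac{\pi(e^gu^2)}{1+\Delta\mathcal E(u)}.$$

Since $g$ is supported in $A$ and $|g|\le1$, (17) yields

$$\pi(e^gu^2)=\pi(e^g)+\pi\big((e^g-1)(u^2-1)\big)\le\pi(e^g)+C\pi(|g|)\mathcal E(u)^{1/2}\le\pi(e^g)\Big\{1+\Delta\mathcal E(u)+\frac{C\pi(|g|)^2}\Delta\Big\}.$$

Hence $\|\mathcal K\|\le\pi(e^g)\{1+C\pi(|g|)^2/\Delta\}$. Finally, $\ln\pi(e^g)\le\pi(g)+\pi(g^2)$, and $\pi(|g|)^2\le C\|g\|^2/J$ because $g$ is supported in $I_j$. The lemma follows. $\square$
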